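# Population Size Lower Bounds for Archive-free Evolutionary Algorithms with a Growing Constraint Bound in Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neumann and Rudolph showed that single-objective evolutionary algorithms reach the ratio $1-1/e$ for maximizing a monotone submodular function over at most $r$ out of $n$ elements. Their algorithms raise the constraint bound gradually and use either an archive or $\Theta(n\log n)$ offspring. We show that the growing bound alone is not enough, and that time cannot replace population size.

We consider the archive-free $(\mu+\lambda)$-EA with standard-bit-mutation, started from the empty set, under every adaptive schedule of bounds that keeps the population feasible. If $\mu+\lambda=o(n)$, there are instances on which it stays at ratio $1/2+o(1)$ for superpolynomial time with probability $1-o(1)$. For the $(1+\lambda)$-EA with large $r\le n^{1/9}$ we obtain a sharp threshold. The smallest $\lambda$ for which some schedule guarantees the expected ratio $1-1/e$ in polynomial time is $\frac{en}{2r}(\ln r\pm O(1))$, and one generation per bound attains it.

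## 1 Introduction

Choosing at most $r$ out of $n$ elements so as to maximize a monotone submodular function is a basic problem of combinatorial optimization, with maximum coverage as its best-known special case. The greedy algorithm achieves the ratio $1-1/e$ [6], and no better constant is possible with polynomially many function evaluations [5]. Local search by exchanges guarantees only about $1/2$ [6].

The same two numbers appear for evolutionary algorithms. Friedrich and Neumann [2] proved that the multi-objective GSEMO reaches $1-1/e$ in expected polynomial time, whereas the $(1+1)$-EA can need exponential time to exceed $1/2+\varepsilon$. Qian, Xue and Wang [9] gave a similar lower bound on the expected time of the $(\mu+1)$-EA with $\mu=n+1$. Both lower bounds are for a fixed constraint bound.

Building on sliding window selection [8], Neumann and Rudolph [7] let the bound grow from $0$ to $r$ during the run. They obtained $1-1/e$ with probability $1-o(1)$ for a $(1+\lambda)$-EA with $\lambda=2en\log n$, and for a $(1+1)$-EA that archives solutions which are not yet feasible. Related sampling algorithms reach $1-1/e-\varepsilon$ in expectation with $O(\frac nr\log\frac1\varepsilon)$ evaluations per added element [1,4].

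The example that motivates the archive in [7] uses a knapsack constraint. This leaves open whether, under a uniform constraint, a small population without archive does just as well if the bound is raised slowly or cleverly enough.

We show that it does not. We use standard-bit-mutation and the empty start of [7], and allow every schedule of bounds that keeps the population feasible. The schedule may be adaptive and may even know the objective function. For large $r\le n^{1/9}$, $\lambda\le c\cdot en/r$ with constant $c$, and $n^{o(r)}$ evaluations, the worst-case expected ratio of the $(1+\lambda)$-EA is at most
$$
\frac12+\frac c6+o(1),\qquad\text{and for } c\ge 1.2\text{ at most}\qquad 1-\frac1e-\frac{e^{-2c}}{2e}+o(1).
$$
The first bound is tight as $c\to0$. In particular, removing the archive from the $(1+1)$-EA of [7] lowers its ratio from $1-1/e$ to $1/2$. The loss term in the second bound is tight as $c\to\infty$, including its constant, and is attained by the original schedule. Parent populations of size $o(n)$ do not get past $1/2$ either.

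It is easy to make a small population miss a good element and fill the new slot with a useless one. The difficulty is that an algorithm which may wait can later exchange the useless element for the good one. On our instance the solution first drifts, at almost constant value, to a set in which every element is needed. Leaving that set for a better one requires a large mutation. The instance has such a trap at every size in a prescribed range, which is why no schedule avoids them.

Section 2 fixes the notation and Section 3 constructs the instance. Section 4 proves the bounds for the $(1+\lambda)$-EA, and Section 5 treats parent populations. Section 6 concludes.

## 2 Preliminaries

Let $U$ be a ground set of size $n\ge2$. We identify subsets of $U$ with bit strings and write $S+v$ for $S\cup\{v\}$.

**Definition 1.** A function $f:2^U\to\mathbb R$ is *monotone* if $f(S)\le f(S+v)$ for all $S$ and $v$. It is *submodular* if
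$$f(S+v+v')+f(S)\le f(S+v)+f(S+v')$$
for all $S$ and distinct $v,v'\notin S$.

Submodularity is equivalent to the marginal gains being non-increasing. For monotone submodular $f$ and all $S,O\subseteq U$ we have (see [6])
$$f(O)\le f(S)+\sum_{o\in O\setminus S}\bigl(f(S+o)-f(S)\bigr).\tag{1}$$
All objective functions are non-negative, monotone and submodular, and $\mathrm{OPT}=\max\{f(S):|S|\le r\}$. *Standard-bit-mutation* flips every bit independently with probability $1/n$.

**Definition 2.** A set function $g$ is a *gap function* if it is non-negative and non-increasing and $-g$ is submodular.

Non-negative linear combinations of gap functions are gap functions. So is $S\mapsto s(|S\cap V|)$ for a fixed set $V$ and a non-negative, non-increasing, convex $s$. We also need the following standard fact.

**Lemma 1.** *The product of two gap functions $g$ and $h$ is a gap function.*

*Proof.* Adding $v$ to $S$ decreases $gh$ by
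$$\bigl(g(S)-g(S+v)\bigr)\,h(S)+g(S+v)\,\bigl(h(S)-h(S+v)\bigr).$$
All four factors are non-negative and non-increasing in $S$. ∎

## 3 The Hard Instance

The instance has integer parameters $n,r,\ell,K$. We assume that $r$ exceeds a sufficiently large absolute constant and that
$$n\ge r^9,\qquad r\ln2\le\ell\le r,\qquad 1\le K\le r/40.\tag{2}$$
The traps will occur from size $\ell$ on, and $K$ is their radius.

### 3.1 Construction

Partition $U$ into a set $O$ of size $r$, classes $V_\ell,\dots,V_r$ of size $r^5$ each, and a class $V_{\ell-1}$ containing all remaining elements. The elements of $V_{\ell-1}$ are called *starters*. At most $r^6-r$ elements are not starters. Let $x(S)=|S\cap O|$, and let $d(S)$ be the number of starters in $S$.

An element $v\in V_k$ has weight $w(v)=1/\max\{k,\ell\}$. Two elements $v\in V_k$ and $v'\in V_{k'}$ have penalty
$$\rho(v,v')=\frac3{2r}\,|w(v)-w(v')|\quad\text{if }|k-k'|\ge2,$$
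and penalty $0$ otherwise. For $D\subseteq U\setminus O$ let
$$H(D)=\sum_{v\in D}w(v)-\sum_{\{v,v'\}\subseteq D}\rho(v,v').$$
With $M=\lfloor3r/2\rfloor$, put $\Delta(D)=\max\{0,1-H(D)\}$ if $|D|\le M$, and $\Delta(D)=0$ otherwise.

Next let
$$a=\frac{1+10K/r}{r},\qquad\gamma=e^{-a\ell},\qquad s(z)=a\int_0^1e^{-a((1-t)z+t\ell)}\,dt.$$
The function $s$ is positive, strictly decreasing and convex, and it satisfies
$$(\ell-z)\,s(z)=e^{-az}-\gamma.\tag{3}$$
The main part of the objective is $1-Q$, where
$$Q(S)=\Bigl(1-\frac{x(S)}r\Bigr)\Bigl(\gamma+\ell\,s(d(S))\,\Delta(S\setminus O)\Bigr).$$
On $O$ and the starters this is a truncated version of the classical tight example for the greedy algorithm [6]. The other classes create the traps.

We now lay a path on the plateaus of $Q$, in the spirit of path functions [3]. The *pattern* $(k,j)$ consists of any $j$ elements of $V_k$ and any $k-j$ elements of $V_{k-1}$. We use the list of patterns
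$$(\ell,0),(\ell,1),\dots,(\ell,\ell),\ (\ell+1,1),\dots,(\ell+1,\ell+1),\ \dots,\ (r,1),\dots,(r,r),$$
which has at most $r^2$ entries. Let $\pi(S)\ge1$ be the position of the last pattern contained in $S$. Put $\pi(S)=0$ if $S$ contains no pattern or if $|S|>r$.

To make $\pi$ submodular we use the folklore device of adding a concave function of the size. Let $g(0)=0$ and $g(i+1)-g(i)=\max\{0,r+2-i\}$. Define
$$b(S)=\pi(S)+2r^2g(|S|),\qquad f(S)=1-Q(S)+\eta\,b(S).$$
Here $\eta>0$ is so small that $\eta\max b$ is less than $1/r$ and less than every positive difference between two values of $Q$.

### 3.2 Properties

**Lemma 2.** *The function $f$ is monotone and submodular, with $f(\emptyset)=0$ and $\mathrm{OPT}\ge1$. It ranks the sets of size at most $r$ first by smaller $Q$, then by larger size, and then by larger $\pi$.*

*Proof.* The weights are at least $1/r$ and lie in an interval of length $1/\ell-1/r\le4/(9r)$. So every penalty is at most $2/(3r^2)$. The function $H$ is submodular because penalties are non-negative. It is monotone on sets of size at most $M$ because $1/r-2M/(3r^2)\ge0$.

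Let $|D|=M$. Each point of the weight interval separates the weights of at most $M^2/4$ pairs in $D$. The penalties in $D$ therefore sum to at most $\frac3{2r}\cdot\frac4{9r}\cdot\frac{M^2}4$. Since $4/3\le M/r\le3/2$, we get
$$H(D)\ge\frac Mr-\frac{M^2}{6r^2}\ge1.$$
Hence $\Delta$ vanishes on all sets of size at least $M$ and is non-increasing.

The inequality $\Delta(D+v+v')+\Delta(D)\ge\Delta(D+v)+\Delta(D+v')$ is trivial for $|D|\ge M-1$. For smaller $D$ it holds because $H$ is monotone and submodular on the four sets and $z\mapsto\max\{0,1-z\}$ is convex and non-increasing. Thus $\Delta$ is a gap function, and by Lemma 1 so is $Q$. We have $Q(O)=0$, and (3) gives $Q(\emptyset)=1$.

At a set $S$ with $|S|\le r$, the term $2r^2g$ has first difference at least $4r^2$ and second difference $-2r^2$. The values of $\pi$ lie in $[0,r^2]$, so its second differences are at most $2r^2$. On larger sets $\pi$ vanishes and $g$ is concave and non-decreasing. So $b$ is monotone and submodular, and it ranks sets of size at most $r$ by size and then by $\pi$. The choice of $\eta$ completes the proof. ∎

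**Definition 3.** Let $|S|\le r$.

- $S$ is a *starter set* if it contains only starters.
- $S$ is *saturated* if $\pi(S)\ge1$.
- $S$ is *regular* if it is a starter set or saturated.
- $S$ is *tight* if $S\setminus O$ consists of exactly $k$ elements of $V_k$ for some $k\ge\ell$.
- $S$ is *loose* if it is saturated but not tight.

A starter set is saturated exactly if it has at least $\ell$ elements. A pattern $(k,j)$ has no penalties and $k$ weights of at least $1/k$, so $\Delta$ vanishes on it. Therefore
$$Q(S)\ge\gamma\Bigl(1-\frac{x(S)}r\Bigr)\quad\text{for all }S,\text{ with equality if }S\text{ is saturated.}\tag{4}$$

**Lemma 3.** *Let $Z$ be regular, $|Y|\le|Z|$ and $f(Y)\ge f(Z)$.*

*a) If $x(Y)\le x(Z)$, then $Y$ is regular, $x(Y)=x(Z)$, $|Y|=|Z|$ and $\pi(Y)\ge\pi(Z)$.*

*b) If $Z$ is a starter set and $1\le x(Y)\le K$, then $|Y|>\ell$.*

*Proof.* Suppose that $j=|Y\setminus O|<\ell$. Then $H(Y\setminus O)\le j/\ell$ and $s(d(Y))\ge s(j)$, so (3) gives
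$$Q(Y)\ge\Bigl(1-\frac{x(Y)}r\Bigr)e^{-aj}.\tag{5}$$
For $x(Y)=0$, equality holds exactly if $Y$ is a starter set. In particular, every starter set $Z$ has $Q(Z)=e^{-a\min\{|Z|,\ell\}}$.

a) By Lemma 2 we have $Q(Y)\le Q(Z)$. If $Z$ is saturated, (4) forces $Q(Y)=Q(Z)$ and $x(Y)=x(Z)$. Lemma 2 then gives $|Y|=|Z|$ and $\pi(Y)\ge\pi(Z)\ge1$. Otherwise $Z$ is a starter set of size less than $\ell$, and (5) forces $Y$ to be a starter set of the same size.

b) Let $i=x(Y)$. We have $-\ln(1-i/r)\le i/(r-K)<ai$. If $|Y|\le\ell$, then (5) yields $Q(Y)>e^{-a|Y|}\ge Q(Z)$, a contradiction. ∎

A loose set can always be moved forward along the path.

**Lemma 4.** *Let $S$ be loose. With probability at least $p_1:=r^5/(3n^2)$, mutation of $S$ yields a saturated set with the same size, the same $x$ and a larger $\pi$.*

*Proof.* Let $(k,j)$ be the last pattern in $S$. If $j<k$, exchange one element of $S\cap V_{k-1}$ for any new element of $V_k$. The result contains $(k,j+1)$.

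If $j=k$, then $S\setminus O$ has an element outside the pattern, since $S$ is not tight. Hence $k<r$. Exchanging this element for any new element of $V_{k+1}$ gives a set containing $(k+1,1)$.

In both cases there are at least $r^5-r$ such exchanges, each of probability at least $1/(en^2)$. ∎

We call such a mutation a *path step*. Path steps lead to a tight set, and there the elements of $O$ are out of reach.

**Lemma 5.** *Let $S$ be tight. If $|Y|\le|S|$, $|S\setminus Y|\le K$ and $x(Y)>x(S)$, then $Q(Y)>Q(S)$.*

*Proof.* Let $x=x(S)$, $k=|S\setminus O|$, $i=x(Y)-x$ and $D=Y\setminus O$. Since $|Y\setminus S|\le K$, we have $1\le i\le K$. The set $D$ has at most $k-i$ elements. At least $k-K\ge2r/3$ of them are in $V_k$, and at most $K-1$ are not.

Consider $v\in D\setminus V_k$. If $v$ lies in a class adjacent to $V_k$, then $w(v)\le1/(k-1)$. Otherwise its penalties with $D\cap V_k$ sum to at least $|w(v)-1/k|$, so its weight minus these penalties is at most $1/k$. Hence
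$$H(D)\le\frac{k-i}k+\frac{K-1}{k(k-1)}\le1-\frac ik+\frac K{k^2},\qquad\text{so}\qquad\Delta(D)\ge\frac ik\Bigl(1-\frac Kk\Bigr).$$

The set $S$ contains no starter, so $d(Y)\le K$. By (3) we get $\ell\,s(d(Y))\ge e^{-aK}-\gamma$. Using (4) and $r-x-i\ge k-K$, we obtain
$$Q(Y)-Q(S)\ge\frac ir\left[\Bigl(1-\frac Kk\Bigr)^2\bigl(e^{-aK}-\gamma\bigr)-\gamma\right].$$
With $\kappa=K/r$ we have $(1-K/k)^2\ge1-3\kappa$ and $e^{-aK}\ge1-2\kappa$. So the bracket is at least $1-5\kappa-2\gamma$. This is positive, because $\ell\ge r\ln2$ implies $2\gamma\le2^{-10\kappa}<1-5\kappa$. ∎

## 4 $(1+\lambda)$-EA without Archive

### 4.1 Algorithm

A *schedule* chooses the bound and the number of offspring in each generation, and decides when to stop. Its choices may depend on $f$ and on the whole past of the run.

**Algorithm 1: $(1+\lambda)$-EA with a schedule**

1. Set $S:=\emptyset$.
2. For $t=1,2,\dots$, until the schedule stops:
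   - The schedule picks $B_t\in\{|S|,\dots,r\}$ and $\lambda_t\in\{1,\dots,\lambda\}$.
   - Create $\lambda_t$ independent offspring of $S$ by standard-bit-mutation. Those of size at most $B_t$ are *feasible*.
   - If a feasible offspring has value at least $f(S)$, replace $S$ by a fittest feasible offspring, breaking ties arbitrarily.
3. Return $S$.

Each offspring counts as one evaluation. Every non-decreasing sequence of bounds up to $r$ is allowed. The $(1+\lambda)$-EA of [7] is the case $B_t=t$, $\lambda_t=\lambda$. The $(1+1)$-EA of [7] with its archive removed is the case where $\lambda=1$ and the bound is constant during each epoch.

### 4.2 Lower Bound

We run Algorithm 1 on the instance of Section 3, with $\lambda\le en$ and at most $(n/r)^K$ evaluations. A generation with parent $S$ is *open* if $B_t>|S|$, and *closed* otherwise. Let $S'$ be the next parent. If some feasible offspring is larger than $S$, let $Z$ be the first among the largest feasible offspring. Otherwise let $Z=S$. In either case $|S'|\le|Z|$ and $f(S')\ge f(Z)$.

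A generation is an *accident* if one of the following occurs.

- **(A1)** Some offspring removes more than $K$ elements.
- **(A2)** The generation is open, and some offspring adds an element of $O$ and makes a further flip other than adding a starter.
- **(A3)** $Z$ does not arise from $S$ by adding zero or more starters.
- **(A4)** The generation is closed, and some offspring of a loose parent adds an element of $O$ and removes an element.

**Lemma 6.** *If $S$ is regular and the generation is not an accident, then $S'$ is regular, $\pi(S')\ge\pi(S)$, and one of the following holds.*

*(i) $x(S')=x(S)$ and $|S'|=|Z|$.*

*(ii) The generation is open, $S'$ is saturated, and $S'$ arises from $S$ by adding one element of $O$ and possibly some starters.*

*Proof.* As (A3) does not occur, $Z$ is regular with $x(Z)=x(S)$ and $\pi(Z)\ge\pi(S)$. If $S$ is a starter set, then so is $Z$.

**Case 1: $x(S')\le x(S)$.** Lemma 3a gives (i) and the other claims.

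**Case 2: $x(S')>x(S)$.** Suppose that the generation is closed. Then $S'$ removes at least as many elements as it adds, and it removes at most $K$. For loose $S$ this is (A4). For tight $S$ it contradicts Lemma 5. For a starter set of size less than $\ell$ it contradicts Lemma 3b.

So the generation is open. As (A2) does not occur, $S'$ arises from $S$ as described in (ii). Thus $\pi(S')\ge\pi(S)$, and $S'$ is saturated if $S$ is. If $S$ is a starter set, Lemma 3b gives $|S'|>\ell$. Then $S'$ contains $\ell$ starters and is saturated as well. ∎

From now on we consider only the generations up to and including the first accident. Their parents are regular, and neither the size nor $\pi$ of these parents ever decreases.

**Lemma 7.** *The expected number of open generations considered is at most $3(r+1)$. The probability that an accident occurs is $O(1/r)$.*

*Proof.* In an open generation, the first offspring adds one element and changes nothing else with probability at least $1/3$. In that event the size grows or there is an accident. This can happen at most $r+1$ times, which proves the first claim.

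An offspring causes (A1) with probability at most $(r/n)^{K+1}$. Over the whole run this sums to at most $r/n$.

At most $r^6$ of the $n$ possible flips do something other than adding a starter. An open generation therefore causes (A2) with probability at most $\lambda\cdot\frac rn\cdot\frac{r^6}n\le e/r^2$.

The event (A3) can occur only in an open generation. Condition on the sizes of all offspring. This determines which offspring is $Z$, if any, and its size $|S|+j$ with $1\le j\le r$. The probability of $i$ removals and $j+i$ additions, divided by the probability of no removal and $j$ additions, is
$$\binom{|S|}i\binom{n-|S|}{j+i}\binom{n-|S|}j^{-1}(n-1)^{-2i}\le\Bigl(\frac{rn}{(n-1)^2}\Bigr)^i.$$
So $Z$ removes an element with conditional probability $O(r/n)$. If it removes none, its $j$ new elements are chosen uniformly, and they include a non-starter with probability at most $r\cdot r^6/(n-r)=O(r^{-2})$. By the first claim, (A2) and (A3) together have probability $O(1/r)$.

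Finally consider a closed generation with a loose parent. Since $\lambda_tp_1\le1$, some offspring makes a path step with probability at least $\lambda_tp_1/2$. Hence
$$\mathsf P\{\text{(A4)}\}\le\lambda_t\frac{r^2}{n^2}\le\frac6{r^3}\,\mathsf P\{\text{some offspring makes a path step}\}.\tag{6}$$
If some offspring makes a path step and there is no accident, then $f(S')>f(S)$. By Lemma 6 and (4), the size and $Q$ are unchanged, so $\pi$ increases. At most $r^2+1$ of these generations can therefore contain a path step. Summing (6) shows that (A4) has probability at most $6(r^2+1)/r^3$. ∎

Without an accident, elements of $O$ enter only while free slots are being filled. It remains to show that no schedule obtains more than about $1-e^{-c}$ of them per slot.

**Theorem 1.** *Let $r$ be sufficiently large, $n\ge r^9$, $1\le K\le r/40$ and $0\le u\le1-\ln2$. Consider the instance with $\ell=\lceil(1-u)r\rceil$. If $\lambda\le c\cdot en/r$ with $0<c\le r$, then for every schedule using at most $(n/r)^K$ evaluations, the output $S$ of Algorithm 1 satisfies*
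$$\frac{\mathsf E[f(S)]}{\mathrm{OPT}}\le1-e^{u-1}\bigl(1-(1-e^{-c})u\bigr)+O\Bigl(\frac Kr\Bigr).$$
*The implied constant is absolute.*

*Proof.* Consider an open generation with saturated parent $S$. Let $x=x(S)$ and $\sigma=\min\{B_t-|S|,3\}$. Call an offspring a *hit* if it removes nothing and adds at least one element of $O$. We use the following notation.

- $X$ is the indicator that some feasible offspring is a hit.
- $E_i$ is the event that no hit adds at most $i$ elements in total, for $i=0,1,2$.
- $F$ is the event that some offspring adds exactly $\sigma$ elements and removes none.
- $N=\mathbf 1_F\sum_{i=0}^{\sigma-1}\mathbf 1_{E_i}$.

If the generation is not an accident, then
$$x(S')-x(S)\le X\qquad\text{and}\qquad|S'|-|S|\ge N.\tag{7}$$
Indeed, in case (i) of Lemma 6 the event $F$ implies $|S'|-|S|\ge\sigma$. In case (ii) the set $S'$ is a hit, so $E_i$ implies $|S'|-|S|>i$.

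Let $\omega=\frac{r-x}n(1-\frac1n)^{n-1}$. An offspring is a hit with exactly one new element with probability $\omega$. It is a hit with exactly two new elements with probability at most $\omega$, and it is a hit at all with probability at most $(r-x)/n\le3\omega$. Therefore
$$\mathsf E[X]\le1-(1-\sigma\omega)^{\lambda_t},\qquad\mathsf P\{E_i\}\ge(1-i\omega)^{\lambda_t}.$$

Put $\alpha=\lambda_t(r-x)/(en)\le c$ and $q=e^{-\alpha}$. For $i\le3$ we have, uniformly in $\alpha$,
$$(1-i\omega)^{\lambda_t}=e^{-i\alpha(1+O(r/n))}=q^i+O(r/n).$$
A single offspring establishes $F$ with probability $(1-o(1))/(e\,\sigma!)\ge1/20$. Hence
$$(1-q)\,\mathsf P\{\text{not }F\}\le\alpha\,e^{-\lambda_t/20}=O(r/n).$$
Combining these estimates gives
$$\mathsf E[X]\le(1-q)\sum_{i=0}^{\sigma-1}q^i+O(r/n)\le(1-e^{-c})\,\mathsf E[N]+O(r/n).\tag{8}$$

We sum (8) over the open generations with a saturated parent, up to and including the first accident. Saturated sets have at least $\ell$ elements, so (7) gives $\sum N\le r-\ell+3\le ur+3$. By Lemma 7 the error terms sum to $O(r^2/n)$ in expectation.

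If there is no accident, then the first saturated set of the run has $x\le1$ by Lemma 6, and closed generations do not change $x$. The output then has $x(S)\le1+\sum X$. Accidents contribute at most $r\cdot O(1/r)$ to $\mathsf E[x(S)]$. Thus
$$\mathsf E[x(S)]\le(1-e^{-c})\,ur+O(1).$$
By (4) and Lemma 2 we have $f(S)/\mathrm{OPT}\le1-\gamma(1-x(S)/r)+1/r$. The theorem follows because $\gamma\ge e^{u-1}-O(K/r)$. ∎

**Corollary 1.** *Let $r,n,K,c,\lambda$ be as in Theorem 1. For each of the following bounds there is an instance on which no schedule with at most $(n/r)^K$ evaluations has a larger expected ratio:*

*a) $\frac12+\frac c6+O(K/r)$;*

*b) $1-\frac1e-\frac{e^{-2c}}{2e}+O(K/r)$, provided that $c\ge1.2$.*

*Proof.* For a) take $u=1-\ln2<1/3$ and use $1-e^{-c}\le c$. For b) take $u=e^{-c}\le1-\ln2$ and use
$$e^u(1-u+u^2)\ge(1+u+u^2/2)(1-u+u^2)\ge1+u^2/2.\qquad∎$$

The constant $1/2$ cannot be lowered, by the classical exchange argument [6]. By (1), some element $o$ adds at least $(\mathrm{OPT}-f(S))/r$ to $S$. If $|S+o|=r+1$, some element can then be dropped at a loss of at most $f(S+o)/(r+1)$. So at most two flips gain at least $(\mathrm{OPT}-2f(S))/(r+1)$. With the fixed bound $r$, the $(1+1)$-EA therefore reaches $1/2-\varepsilon$ in expected time $O(n^2r/\varepsilon)$.

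### 4.3 Matching Upper Bound

We now show that the schedule of [7] matches Corollary 1b for large $c$. The sampling argument of [4] gives a loss of order $e^{-c}$. To obtain $e^{-2c}$, we add a potential that gives credit for collected optimal elements and accounts for their removal by mutation.

**Theorem 2.** *Let $1\le r\le n$ and $\lambda=1+c\cdot en/r$ with $c\ge6$. Put $\beta_0=e^{-c}/(1-16ce^{-c})$. For every non-negative monotone submodular $f$, Algorithm 1 with $B_t=t$ and $\lambda_t=\lambda$ for $t=1,\dots,r$ returns a set $S$ with*
$$\mathsf E[f(S)]\ge\Bigl(1-\exp\Bigl(-1+\frac{\beta_0^2}2-\frac1{3r}\Bigr)\Bigr)\mathrm{OPT}.$$

*Proof.* Since $c\ge6$, we have $\theta:=1-16ce^{-c}\ge1/2$. Hence $\beta_0\le2e^{-c}$ and $7c\beta_0\le1$. Let $O$ be an optimal set of size exactly $r$. For the current solution $S$, let $R=\mathrm{OPT}-f(S)$ and $x=|S\cap O|$. Define
$$\beta(i)=\max\Bigl\{0,\beta_0-\frac ir\Bigr\},\qquad\Phi=R\prod_{i=x}^r\Bigl(1+\frac{\beta(i)}r\Bigr).$$
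Once $R=0$ it stays $0$, so fix a generation with $R>0$. Write $\xi=x/r$, $y=1-\xi>0$ and $\beta=\beta(x)$.

The *gain* of a feasible offspring $Y$ is $\frac rR\max\{0,f(Y)-f(S)\}$. Infeasible offspring have gain $0$. Let $G$ be the largest gain in the generation. Call the offspring $S+o$ with $o\in O\setminus S$ *special*, and let $I$ indicate that the next parent is special. The $yr$ possible special offspring are feasible, and by (1) their gains $g_o$ sum to at least $r$.

**Step 1.** With $\varphi(z)=(1-e^{-cz})(1/z+\beta)$, we show that
$$\mathsf E[G+\beta I]\ge\min\{1/y,\ c,\ \varphi(y)\}.\tag{9}$$
Generate the offspring as follows. Draw $\lambda$ offspring conditioned on not being special. Then replace each of them independently, with the probability of being special, by a uniformly random special offspring.

Inspect the drawn offspring by decreasing gain until one is found that is not replaced. Let $\tau$ be its gain, with $\tau=0$ if all are replaced. Then $G\ge\tau$, and no remaining non-special offspring has a gain above $\tau$. We condition on the drawn offspring and on the replacement decisions seen so far. If $y\tau\ge1$, then $G\ge1/y$.

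Otherwise let $A=\{o\in O\setminus S:g_o>\tau\}$. We have $\sum_{o\in A}(g_o-\tau)\ge r(1-y\tau)>0$, so $z=|A|/r$ lies in $(0,y]$. There are at least $\lambda-1$ offspring each of which independently equals some $S+o$ with $o\in A$ with probability at least $|A|/(en)$. So such an offspring occurs with probability at least $1-e^{-cz}$. In that event $I=1$, and the first such $o$ is uniform in $A$. The conditional expectation of $G+\beta I$ is therefore at least
$$\tau+(1-e^{-cz})\Bigl(\frac{1-y\tau}z+\beta\Bigr)\ge y\tau\cdot\frac1y+(1-y\tau)\,\varphi(z).$$

The derivative
$$\varphi'(z)=ce^{-cz}\Bigl(\beta-\frac{e^{cz}-1-cz}{cz^2}\Bigr)$$
can change sign only from plus to minus, because the fraction increases with $z$. Since $\varphi(0+)=c$, we get $\varphi(z)\ge\min\{c,\varphi(y)\}$. This proves (9).

**Step 2.** We show that the right side of (9) is at least $1+7c\beta_0\xi$. This is clear for $1/y\ge1+\xi$ and for $c$.

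The function $(1-e^{-cz})/z=\int_0^ce^{-tz}\,dt$ is convex. Its tangent at $z=1$ gives
$$\frac{1-e^{-cy}}y\ge1-e^{-c}+\xi\bigl(1-(1+c)e^{-c}\bigr)\ge1+7c\beta_0\xi-e^{-c}+\theta\xi.$$
If $\beta>0$, then $c\xi\le c\beta_0\le\ln2$, so $1-e^{-cy}\ge1-2e^{-c}\ge\theta$. In all cases
$$\varphi(y)-1-7c\beta_0\xi\ge\theta(\xi+\beta)-e^{-c}\ge\theta\beta_0-e^{-c}=0.$$

**Step 3.** Let $\Phi'$ be the next value of the potential. Let $J\sim\mathrm{Bin}(\lambda x,1/n)$ count the removals of elements of $S\cap O$ over all offspring. If $I=1$, then $\Phi'/\Phi=1-(G+\beta)/(r+\beta)$. If $I=0$, then $\Phi'/\Phi\le(1-G/r)(1+\beta_0/r)^J$. In both cases
$$\frac{\Phi'}\Phi\le\Bigl(1+\frac{\beta_0}r\Bigr)^J-\frac{G+\beta I}{r+\beta_0}.$$
As $\lambda/n\le3c/r$, the first term has expectation at most
$$e^{3c\beta_0\xi/r}\le1+\frac{6c\beta_0\xi}r\le1+\frac{7c\beta_0\xi}{r+\beta_0}.$$
Steps 1 and 2 now give $\mathsf E[\Phi']\le\bigl(1-\frac1{r+\beta_0}\bigr)\Phi$.

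Initially $\Phi\le\mathrm{OPT}\cdot\exp(\beta_0^2/2+\beta_0/r)$, and always $R\le\Phi$. From $\ln(1-z)\le-z-z^2/2$ we get
$$\Bigl(1-\frac1{r+\beta_0}\Bigr)^r\le\exp\Bigl(-1+\frac{2\beta_0}r-\frac1{2r}\Bigr).$$
The theorem follows since $3\beta_0\le1/6$. ∎

Call $\lambda$ *sufficient* for a ratio if some schedule achieves that ratio in expectation on every instance with the given $n$ and $r$.

**Corollary 2.** *Let $r\to\infty$ and $n\ge r^9$.*

*a) With at most $n^C$ evaluations, for a constant $C\ge2$, the smallest $\lambda$ sufficient for $1-1/e$ is*
$$\frac{en}{2r}\bigl(\ln r\pm O(1)\bigr).$$

*b) With at most $T$ evaluations, where $n^2\le T\le n^{o(r)}$, the smallest $\lambda$ sufficient for $1-1/e-\varepsilon$ is*
$$\frac{en}{2r}\Bigl(\ln\frac1{2e\varepsilon}\pm o(1)\Bigr),$$
*where the error term vanishes as first $r\to\infty$ and then $\varepsilon\to0$.*

*Proof.* We have $(n/r)^K\ge n^{8K/9}$, so we may take $K=O(1)$ in a) and $K=o(r)$ in b). Corollary 1b then requires $e^{-2c}=O(1/r)$ and $e^{-2c}\le2e\varepsilon+o(1)$, respectively.

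Conversely, $c\ge\max\{6,\frac12\ln r+1\}$ gives $\beta_0^2\le4/(e^2r)<2/(3r)$, so Theorem 2 yields $1-1/e$. It yields $1-1/e-\varepsilon$ as soon as $\beta_0^2\le2\ln(1+e\varepsilon)$, and $\beta_0=(1+o(1))e^{-c}$ as $c\to\infty$. ∎

In particular, for every $r\le n$, the algorithm of [7] reaches $1-1/e$ in expectation with $\frac e2\,n\ln r+O(n)$ evaluations. The bound $2ern\log n$ in [7] is for success probability $1-o(1)$, which Theorem 2 does not claim.

## 5 $(\mu+\lambda)$-EA without Archive

An archive keeps additional solutions, so one may hope that a parent population serves the same purpose. We show that a population of sublinear size does not.

### 5.1 Algorithm

**Algorithm 2: $(\mu+\lambda)$-EA with a schedule**

1. Start with $\mu$ copies of $\emptyset$.
2. For $t=1,2,\dots$, until the schedule stops:
   - The schedule picks $\lambda_t\in\{1,\dots,\lambda\}$ and an integer bound $B_t\le r$ that all members satisfy.
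   - Create $\lambda_t$ independent offspring, each by standard-bit-mutation of a uniformly chosen member.
   - Keep the $\mu$ fittest among the members and the offspring of size at most $B_t$, breaking ties arbitrarily.
3. Return a fittest member.

### 5.2 Analysis

**Theorem 3.** *Let $r$ be sufficiently large, $n\ge r^9$, $1\le K\le r/40$ and $\mu+\lambda\le n/r^8$. Consider the instance with $\ell=\lceil r\ln2\rceil$ and any schedule using at most $(n/r)^K$ evaluations. With probability $1-O(1/r)$, no member of the population of Algorithm 2 ever has value above $(1/2+O(K/r))\,\mathrm{OPT}$.*

*Proof.* By (4) and $\gamma\ge1/2-O(K/r)$, it suffices to show that no member ever contains an element of $O$.

Call a generation open if some member has size less than $B_t$, and closed otherwise. An accident is now (A1), (A4) or the following event.

- **(A5)** The generation is open, and some offspring does not arise from its parent by adding zero or more starters.

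Before the first accident, all members are regular and disjoint from $O$, and the smallest value of $\pi$ in the population never decreases. This is clear for open generations.

In a closed generation all members have the same size and hence the same value of $Q$. A surviving offspring $Y$ is at least as fit as a least fit member $Z$. If the size is less than $\ell$, then $x(Y)\le K$ because (A1) does not occur, and Lemma 3b gives $x(Y)=0$. Otherwise $x(Y)=0$ follows from the absence of (A4) for a loose parent, and from Lemma 5 for a tight parent. Lemma 3a, applied to $Y$ and $Z$, gives the claim.

On regular sets disjoint from $O$, the function $f$ ranks by size and then by $\pi$. So the smallest size $m$ in the population never decreases either.

We now bound the probability of an accident, again considering only the generations up to and including the first one. The event (A1) has probability at most $r/n$, as in Lemma 7.

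**Case 1: open generations.** Each offspring is feasible and larger than $m$ with probability at least $1/3$. Indeed, it suffices to copy a parent larger than $m$, or to add one starter to a parent of size $m$. Once $\mu$ such offspring have been created, $m$ increases. So there are at most $r(\mu+\lambda)$ of them in total, and open generations create at most $3r(\mu+\lambda)$ offspring in expectation. Each causes (A5) with probability at most $r^6/n$. Hence (A5) has probability at most $3/r$.

**Case 2: closed generations with a loose member.** In a closed generation the least fitness is determined by $m$ and the smallest $\pi$. Both are non-decreasing, so the least fitness takes at most $2r^2$ values in these generations. While it is constant, the number $j$ of strictly fitter members never decreases.

If $j=0$, all members have the same size $k$ and the same $\pi$. A saturated set of size $k$ that is disjoint from $O$ is tight exactly if its last pattern is $(k,k)$. So all members are loose and (6) applies. A path step ends the period with $j=0$ for the current least fitness, unless there is an accident. These generations therefore cause (A4) with total probability at most $6r^{-3}\cdot2r^2$.

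If $j\ge1$, each offspring is a copy of a strictly fitter member with probability at least $1/(3\mu)$. At most $\mu+\lambda$ such copies are created before the least fitness increases. These generations therefore create at most $6r^2\mu(\mu+\lambda)$ offspring in expectation. Each causes (A4) with probability at most $r^2/n^2$, which sums to $O(r^{-12})$.

Altogether an accident has probability $O(1/r)$. ∎

**Corollary 3.** *Let $\mu$ and $\lambda$ be functions of $n$ with $\mu+\lambda=o(n)$. There are instances with a uniform constraint on which, for every schedule, Algorithm 2 does not exceed the ratio $1/2+o(1)$ within $n^{\omega(1)}$ evaluations, with probability $1-o(1)$. If $\mu+\lambda\le n^{1-\delta}$ for a constant $\delta>0$, this holds for $2^{n^{\Omega(1)}}$ evaluations.*

*Proof.* Apply Theorem 3 with $r=\lfloor(n/(\mu+\lambda))^{1/9}\rfloor$ and $K=\lfloor\sqrt r\rfloor$. ∎

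The condition $\mu+\lambda=o(n)$ cannot be relaxed to $O(n)$. By Theorem 2, the choice $\mu=1$ and $\lambda=1+\lceil6en\rceil$ gives the expected ratio $1-1/e$ for every $r$.

## 6 Conclusions

A growing constraint bound does not by itself lift elitist evolutionary algorithms with standard-bit-mutation above the ratio $1/2$. The archive or the large population in [7] is essential, already for a uniform constraint. For the $(1+\lambda)$-EA with large $r\le n^{1/9}$, we determined the number of offspring needed for expected ratios at or near $1-1/e$. No schedule that keeps the parent feasible reduces this number by more than lower-order terms, within the time bounds of Corollary 2.

Several questions remain open. Our lower bounds need $r\le n^{1/9}$ and use a specially constructed objective with very small fitness differences, and we do not know whether they hold for maximum coverage. The exact ratio of the best schedule for $\lambda=c\cdot en/r$ with a fixed constant $c$ is not determined. Finally, Theorem 3 covers $\mu+\lambda\le n/r^8$, whereas Theorem 1 suggests that the true range is $\mu+\lambda=o(n/r)$.

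## References

[1] V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *IJCAI*, 2021. arXiv:1908.01230.

[2] T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation* 23(4), 2015.

[3] J. Horn, D. E. Goldberg and K. Deb. Long path problems. In *PPSN III*, 1994.

[4] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015. arXiv:1409.7938.

[5] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3), 1978.

[6] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[7] F. Neumann and G. Rudolph. Archive-based single-objective evolutionary algorithms for submodular optimization. arXiv:2406.13414, 2024.

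[8] F. Neumann and C. Witt. Fast Pareto optimization using sliding window selection. In *ECAI*, 2023.

[9] C. Qian, K. Xue and R.-J. Wang. Quality-diversity algorithms can provably be helpful for optimization. In *IJCAI*, 2024. arXiv:2401.10539.
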